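# A short convergence proof for trust region methods with adaptive norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler, Adolphs and Lucchi stated that a trust region method with inexact derivatives and RMSProp-shaped constraints reaches an approximate second-order stationary point in $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations. We give a short proof that imports nothing beyond Taylor's theorem. One nonnegative potential falls by at least one in every iteration, whether the step is accepted or not. This replaces the usual lower bound on the radius and the separate counts of successful and unsuccessful steps. The proof works with the derivative accuracy stated in the theorem, which is weaker than the accuracy used in the original argument. We also give examples showing that two implicit conventions, small tolerances and a choice of sign, are necessary.

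## 1 Introduction

Training a neural network leads to a non-convex problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w).$$

Throughout, $\mathcal L$ has a finite infimum $\mathcal L_*$, an $L_g$-Lipschitz gradient and an $L_H$-Lipschitz Hessian, with $L_g,L_H>0$. Given tolerances $\epsilon_g,\epsilon_H\in(0,1]$, the goal is a point whose gradient has norm $\mathcal O(\epsilon_g)$ and whose Hessian has no eigenvalue below $-\mathcal O(\epsilon_H)$.

Trust region (TR) methods find such points by minimizing a quadratic model over a ball of adaptive radius. Kohler, Adolphs and Lucchi [10] replaced the ball by the ellipsoid of the RMSProp matrix. Their main result, Theorem 1 of [10], says that the worst-case rate survives this change. Its proof passes through nine lemmas, four of them quoted from other work. It bounds the radius from below, counts the successful iterations, and then counts the unsuccessful ones.

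Our proof starts from a different view of progress:

*Every iteration either moves the radius one notch towards a fixed target, or lowers the loss by enough to pay for a notch away from it.*

This note makes three contributions.

- We prove the rate from two elementary lemmas and one potential (Theorem 1). Gradient steps and curvature steps pass the acceptance test by the same calculation.
- We need only the derivative accuracy stated in [10], and we assume no bound on the gradients. The reason is that the RMSProp ellipsoid is nearly round when both the radius and the gradient are small (Lemma 1).
- We show that uniform equivalence of norms, the only property of the ellipsoids used in [10], cannot give the theorem at the stated accuracy (Proposition 1). At the stricter accuracy used in the appendix of [10] it does suffice, and our proof then needs only one lemma (Corollary 1).

## 2 Related work

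**Trust region complexity.** Cauchy points, eigenpoints and uniformly equivalent norms are treated in [6], and the estimates in our Lemma 2 are of this classical kind. For spherical constraints the rate is due to Cartis, Gould and Toint [2]. Yao et al. [13] proved it with inexact gradients and Hessians, and [10] adapts their argument. These two papers are the closest to ours. Treating all orders of criticality through one index $j$ follows [3].

**Shorter and more general analyses.** Curtis, Lubberts and Robinson [7] obtain concise proofs for a different algorithm, which uses exact derivatives and ties the radius to the gradient or the curvature. Rieussec and Bastin [11] cover many radius rules at once, again through a radius floor and a count of successful steps. Recent analyses of derivative-free methods with ellipsoidal regions [5, 9] give first-order complexity bounds.

**Potentials and moving averages.** Potentials that add a power of the radius to the loss are standard for stochastic TR methods [1, 4]. So is viewing the logarithm of the radius as a walk on the integers [8]. Our potential combines these ideas by using the distance of that walk from a target level. The principle behind Lemma 1, that the RMSProp average reflects the current point when the iterates move slowly, was used for first-order methods by Staib et al. [12].

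## 3 The stochastic ellipsoidal trust region method

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|s\|_A=(s^\top As)^{1/2}$. The method of [10], with the stopping test of its appendix written out, is the following.

> **Algorithm 1.** Input: $w_0\in\mathbb R^d$, $\Delta_0>0$, $\gamma>1$, $\eta,\beta\in(0,1)$ and a damping constant $\epsilon>0$. For $t=0,1,\dots$:
>
> 1. Compute a gradient estimate $g_t$ and a symmetric Hessian estimate $B_t$. Stop if $\|g_t\|\le\epsilon_g$ and $\lambda_{\min}(B_t)\ge-\epsilon_H$.
> 2. Put $\hat g_t=g_t$ if $\|g_t\|>\epsilon_g$, and $\hat g_t=0$ otherwise.
> 3. Let $A_t$ be the matrix $\epsilon I+(1-\beta)\sum_{i=0}^t\beta^{t-i}\hat g_i\hat g_i^\top$ or its diagonal part.
> 4. Choose $s_t$ with $\|s_t\|_{A_t}\le\Delta_t$ that approximately minimizes $m_t(s)=\mathcal L(w_t)+\hat g_t^\top s+\frac12s^\top B_ts$. Let $p_t=m_t(0)-m_t(s_t)$.
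> 5. If $\mathcal L(w_t)-\mathcal L(w_t+s_t)\ge\eta p_t$, the iteration is *successful*: set $w_{t+1}=w_t+s_t$ and $\Delta_{t+1}=\gamma\Delta_t$. Otherwise set $w_{t+1}=w_t$ and $\Delta_{t+1}=\Delta_t/\gamma$.

Both assumptions below are those of [10]. As in its appendix, they share a constant $\nu\in(0,1)$.

**Assumption 1 (Derivative accuracy).** For all $t$, $\|g_t-\nabla\mathcal L(w_t)\|\le\delta_g$ and $\|B_t-\nabla^2\mathcal L(w_t)\|\le\delta_H$, where

$$\delta_g\le\tfrac14(1-\eta)\epsilon_g,\qquad \delta_H\le\min\{\tfrac12(1-\eta)\nu\epsilon_H,\,1\}.$$

**Assumption 2 (Cauchy point and eigenpoint).** We have $m_t(s_t)\le m_t(s)$ for every feasible $s=-\alpha\hat g_t$ with $\alpha\ge0$. If $\lambda_{\min}(B_t)<0$, the same holds for every feasible multiple of some unit vector $u_t$ with $u_t^\top B_tu_t\le\nu\lambda_{\min}(B_t)$.

**Sign convention.** When $\hat g_t=0$, the model does not distinguish $s_t$ from $-s_t$. As in the proof in [10], the sign is then chosen so that $\nabla\mathcal L(w_t)^\top s_t\le0$. We use this only to bound $\mathcal L(w_t+s_t)$ from above, so one may instead take whichever sign gives the smaller loss.

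## 4 Convergence of ellipsoidal trust region methods

From here on, Assumptions 1 and 2 and the sign convention are in force, and $t$ is an iteration at which the method does not stop.

### 4.1 The shape of the RMSProp ellipsoid

Define

$$r_t=\Delta_t/\sqrt\epsilon,\qquad \kappa_t=(\|A_t\|/\epsilon)^{1/2}\ge1,\qquad h_t=\max\{1,\|g_t\|/\epsilon_g\}.$$

Since $\epsilon I\preceq A_t\preceq\kappa_t^2\epsilon I$, the trust region lies between two balls:

$$\|s\|\le r_t/\kappa_t\quad\Longrightarrow\quad\|s\|_{A_t}\le\Delta_t\quad\Longrightarrow\quad\|s\|\le r_t.\tag{1}$$

The inner ball guarantees model decrease, and the outer ball limits model error. The first lemma controls the ratio of their radii.

> **Lemma 1 (Shape).** There are constants $\kappa\ge1$ and $r_*>0$, independent of $\epsilon_g$ and $\epsilon_H$, such that:
>
> (a) $\kappa_t\le\kappa$ for all $t$;
>
> (b) if $\epsilon_g\le\sqrt\epsilon/4$ and $r_t\le r_*$, then $\kappa_t^2\le\frac32h_t^2$.

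### 4.2 A potential that falls in every iteration

Let $M=\max\{L_g+1,L_H/6\}$. Assign to iteration $t$ an order $j$ and a tolerance $\tau$:

$$(j,\tau)=\begin{cases}(1,\ \epsilon_g)&\text{if }\hat g_t\ne0,\\ (2,\ \nu\epsilon_H)&\text{if }\hat g_t=0.\end{cases}$$

> **Lemma 2 (Decrease and error).** For every $0\le a\le\min\{r_t/\kappa_t,\ \epsilon_g/M\}$,
> $$p_t\ge\tfrac12\tau(h_ta)^j.\tag{2}$$
> Moreover,
> $$\mathcal L(w_t+s_t)-m_t(s_t)\le\Big(\tfrac14(1-\eta)\tau+Mr_t\Big)r_t^j.\tag{3}$$

Fix a target radius $\theta$ and a unit of loss $D$:

$$\theta=\min\Big\{\frac{1-\eta}{12M}\min\{\epsilon_g,\nu\epsilon_H\},\ r_*\Big\},\qquad D=\frac{\eta\nu\epsilon_H}{2}\Big(\frac{\theta}{\gamma\kappa}\Big)^2.$$

The potential is

$$\Phi_t=\frac2D\big(\mathcal L(w_t)-\mathcal L_*\big)+|k_t|,\qquad k_t=\big\lceil\log_\gamma(r_t/\theta)\big\rceil.$$

> **Theorem 1 (Convergence rate; Theorem 1 of [10]).** Let $\epsilon_g\le\sqrt\epsilon/4$. With either the full or the diagonal matrix, Algorithm 1 stops after
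> $$T\le\Phi_0=\mathcal O\big(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\ \epsilon_H^{-3}\}\big)$$
> iterations. Its last iterate satisfies $\|\nabla\mathcal L(w_T)\|\le\frac54\epsilon_g$ and $\lambda_{\min}(\nabla^2\mathcal L(w_T))\ge-\frac32\epsilon_H$.

The rate describes the limit of small tolerances with the inputs of the algorithm fixed. The condition $\epsilon_g\le\sqrt\epsilon/4$ says explicitly what "small" means, and it does not involve $\mathcal L$. Section 5 shows that the statement is false without a condition of this kind.

The proof in [10] departs from the statement of its theorem in two places. Its lemma on gradient steps assumes $\delta_g<(1-\eta)\epsilon_g/(4\mu^2)$, where $\mu^{-2}I\preceq A_t\preceq\mu^2I$, and this is stricter than Assumption 1. Its lemma on curvature steps uses a factor $\mu^2$ in the model decrease, where uniform equivalence gives $\mu^{-2}$. The following corollary, with $\epsilon=\mu^{-2}$ and $\kappa=\mu^2$, covers that stricter setting for all tolerances.

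**Corollary 1 (Uniformly equivalent norms).** *Replace line 3 by any symmetric matrices with $\epsilon I\preceq A_t\preceq\kappa^2\epsilon I$, and suppose $\delta_g\le(1-\eta)\epsilon_g/(4\kappa)$. For all $\epsilon_g,\epsilon_H\in(0,1]$, the method reaches an iterate with $\|g_t\|\le\epsilon_g$ and $\lambda_{\min}(B_t)\ge-\kappa^2\epsilon_H$ within $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations.*

By Lemma 1(a), this includes the RMSProp matrices. All proofs are in Appendix A.

## 5 Counterexamples

The next result plays no part in the proof of Theorem 1. It shows that the conventions we made explicit are needed.

**Proposition 1 (Stalling).** *Let $\epsilon_H\le\frac12$. After any one of the following changes to the setting of Theorem 1, the method can stay forever at a point with $\lambda_{\min}(\nabla^2\mathcal L)<-\frac12$, even when every subproblem is solved exactly:*

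*(a) the sign convention is dropped;*

*(b) the tolerance is $\epsilon_g=100\sqrt\epsilon\le1$;*

*(c) the RMSProp matrix is replaced by the constant matrix $\operatorname{diag}(10^4,1)$.*

*In (a) and (c), $\epsilon_g$ may be arbitrarily small.*

By (b), the threshold $\sqrt\epsilon/4$ is optimal up to an absolute factor. By (c), a proof under Assumption 1 must use more about the matrices than uniform equivalence. Lemma 1(b) supplies this.

## 6 Conclusion

The rate of the ellipsoidal TR method follows from the one-step inequality $\Phi_{t+1}\le\Phi_t-1$. The RMSProp matrix enters only through Lemma 1, so the same proof applies to any adaptive norm with $A_t\succeq\epsilon I$ that satisfies this lemma. Like the original theorem, our result assumes exact function values and accurate derivatives in every iteration. We have not treated estimates that are accurate only with some probability.

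---

# Appendix A: Proofs

## A.1 Convergence of ellipsoidal TR methods

### Proof sketch

A small radius means that the recent steps were short, so the gradients that RMSProp still remembers are close to the current one. This gives Lemma 1. Lemma 2 evaluates the model at one trial step and applies Taylor's theorem. Together they show that iterations with $k_t\le0$ succeed, and that successes with $k_t\ge0$ lower the loss by at least $D$. These two facts make the potential fall.

### Proof

**Proof of Lemma 1.** (a) Taking $s=0$ in Assumption 2 gives $p_i\ge0$, so the loss never increases. Lipschitz continuity of the gradient gives, for every $w$,

$$\mathcal L_*\le\mathcal L\big(w-\nabla\mathcal L(w)/L_g\big)\le\mathcal L(w)-\|\nabla\mathcal L(w)\|^2/(2L_g).$$

Hence $\|g_i\|\le G:=1+\sqrt{2L_g(\mathcal L(w_0)-\mathcal L_*)}$ for all $i$. For both the full and the diagonal matrix,

$$\kappa_t^2\le1+\sum_{i=0}^t(1-\beta)\beta^{t-i}\,\frac{\|g_i\|^2}{\epsilon}.\tag{4}$$

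The weights sum to at most one, so (a) holds with $\kappa^2=1+G^2/\epsilon$.

(b) Fix an integer $K\ge1$ with $\beta^KG^2\le\epsilon/4$, and put $r_*=\sqrt\epsilon/(8L_gK\gamma^K)$. The terms of the sum in (4) with $i\le t-K$ contribute at most $\beta^KG^2/\epsilon\le\frac14$.

Now let $t-K<i\le t$. The radius changes by a factor $\gamma^{\pm1}$ per iteration, so (1) gives $\|w_t-w_i\|\le K\gamma^Kr_t$. Therefore

$$\|g_i\|\le\|g_t\|+2\delta_g+L_gK\gamma^Kr_t\le\Big(\frac{h_t}4+\frac18+\frac18\Big)\sqrt\epsilon\le\frac{h_t}2\sqrt\epsilon.$$

Thus $\kappa_t^2\le1+\frac14+\frac14h_t^2\le\frac32h_t^2$. ∎

**Proof of Lemma 2.** By (1), every step of length $a$ is feasible and $\|s_t\|\le r_t$. Also $\|B_t\|\le L_g+1\le M$.

If $j=1$, compare $s_t$ with $-ag_t/\|g_t\|$ in Assumption 2, and expand $\mathcal L$ to first order:

$$p_t\ge a\|g_t\|-\tfrac12Ma^2\ge\tfrac12a\|g_t\|=\tfrac12\epsilon_gh_ta,$$

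$$\mathcal L(w_t+s_t)-m_t(s_t)\le\delta_gr_t+\tfrac12(L_g+M)r_t^2.$$

If $j=2$, then $h_t=1$, and $\lambda_{\min}(B_t)<-\epsilon_H$ because the method did not stop. Compare $s_t$ with $au_t$, and expand $\mathcal L$ to second order. The linear term is nonpositive by the sign convention, so

$$p_t\ge\tfrac12\nu\epsilon_Ha^2,\qquad \mathcal L(w_t+s_t)-m_t(s_t)\le\tfrac12\delta_Hr_t^2+\tfrac16L_Hr_t^3.$$

In both cases the first bound is (2), and the second gives (3) by Assumption 1. ∎

**Proof of Theorem 1.** *If $k_t\le0$, the iteration is successful.* Here $r_t\le\theta$. By Lemma 1(b), $(h_t/\kappa_t)^j\ge\frac23$, so (2) with $a=r_t/\kappa_t$ gives $p_t\ge\frac13\tau r_t^j$. Since $Mr_t\le\frac1{12}(1-\eta)\tau$, inequality (3) gives

$$\mathcal L(w_t+s_t)-m_t(s_t)\le(1-\eta)\Big(\frac14+\frac1{12}\Big)\tau r_t^j\le(1-\eta)p_t.$$

As $m_t(s_t)=\mathcal L(w_t)-p_t$, this is the acceptance test.

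*If $k_t\ge0$, a success lowers the loss by at least $D$.* Here $r_t>\theta/\gamma$, so Lemma 1(a) allows $a=\theta/(\gamma\kappa)$ in (2). Since $h_t\ge1$, $a\le\tau$ and $\nu\epsilon_H\le1$,

$$\eta p_t\ge\tfrac12\eta\tau a^j\ge\tfrac12\eta\nu\epsilon_Ha^2=D.$$

The integer $k_t$ rises by one after a success and falls by one after a failure. The two terms of $\Phi_t$ therefore change as follows.

| Iteration | Change in $2\mathcal L/D$ | Change in $\lvert k_t\rvert$ |
|---|---|---|
| unsuccessful (so $k_t\ge1$) | $0$ | $-1$ |
| successful, $k_t<0$ | $\le0$ | $-1$ |
| successful, $k_t\ge0$ | $\le-2$ | $+1$ |

In every case $0\le\Phi_{t+1}\le\Phi_t-1$. Hence the method stops after

$$T\le\Phi_0=\frac{4\gamma^2\kappa^2(\mathcal L(w_0)-\mathcal L_*)}{\eta\nu\,\epsilon_H\theta^2}+\Big|\big\lceil\log_\gamma(r_0/\theta)\big\rceil\Big|$$

iterations. Up to constant factors, $\theta$ equals $\min\{\epsilon_g,\epsilon_H\}$, which gives the stated rate. The bounds at $w_T$ follow from the stopping test together with $\delta_g\le\epsilon_g/4$ and $\delta_H\le\epsilon_H/2$. ∎

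**Proof of Corollary 1.** Redefine $h_t=\kappa_t=\kappa$, and take $\tau=\epsilon_g/\kappa$ when $j=1$. Then (1) holds, and both conclusions of Lemma 1 are trivial for every radius and tolerance.

Before the required iterate is reached, $j=2$ implies $\lambda_{\min}(B_t)<-\kappa^2\epsilon_H$. The two trial steps in the proof of Lemma 2 thus give $p_t\ge\frac12\epsilon_ga$ and $p_t\ge\frac12\nu\epsilon_H\kappa^2a^2$ respectively, which is (2). The assumed bound on $\delta_g$ preserves (3). The proof of Theorem 1 now applies with $\theta=\frac{1-\eta}{12M}\min\{\epsilon_g/\kappa,\nu\epsilon_H\}$. ∎

## A.2 Counterexamples

**Proof of Proposition 1.** (a) Take $\mathcal L(w)=\cos w$ on $\mathbb R$, exact derivatives, and $w_0=r_0=\epsilon_g$. While $w_t=w_0$, we have $\hat g_t=0$, $A_t=\epsilon$ and $B_t=-\cos\epsilon_g<-\frac12$. The step $s_t=-r_t$ minimizes the model over the trust region. Since $0<r_t\le\epsilon_g$, it raises the loss and is rejected.

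(b), (c) Take $\eta=\beta=\frac12$ and $w_0=0\in\mathbb R^2$. Let $\mathcal L$ be smooth and compactly supported, with

$$\mathcal L(x,y)=\epsilon_g\Big(x-\frac y{10}\Big)-\frac{x^2+y^2}2$$

on the unit disc. While $w_t=0$, supply $B_t=-I$ and $g_t=\epsilon_g(1,\frac1{100})$. The gradient error is $0.11\epsilon_g<\epsilon_g/8$, so Assumption 1 holds. Also $\|g_t\|>\epsilon_g$, so $\hat g_t=g_t$.

In (b) use the diagonal variant, which gives $A_t=\epsilon\operatorname{diag}(1+10^4b,\,1+b)$ with $b=1-2^{-t-1}\ge\frac12$. In both (b) and (c), therefore, $A_t=\operatorname{diag}(a_1,a_2)$ with $a_1/a_2\ge10^4/3$. Choose $\Delta_0$ so small that feasible steps have length at most $\epsilon_g/20$ whenever $\Delta_t\le\Delta_0$.

Let $s_t=(-x,-y)$ minimize the model over the trust region. Reflecting either coordinate shows that $x,y\ge0$. The model is strictly concave, so $s_t$ lies on the boundary, and there is a Lagrange multiplier $\lambda$ with

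$$(\lambda a_1-1)x=\epsilon_g,\qquad(\lambda a_2-1)y=\epsilon_g/100.$$

All four factors on the left are therefore positive, and

$$\frac yx=\frac1{100}\cdot\frac{\lambda a_1-1}{\lambda a_2-1}\ge\frac{a_1}{100a_2}\ge\frac{100}3.$$

Since $y\le\epsilon_g/20$,

$$\mathcal L(s_t)-\mathcal L(0)=\epsilon_g\Big(\frac y{10}-x\Big)-\frac{x^2+y^2}2\ge y\,(0.07\epsilon_g-y)>0.$$

By induction, every step is rejected. The method stays at the origin, where the Hessian is $-I$. ∎
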